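# The Sharp Asymptotic Cost of Differential Privacy for the Transmission Disequilibrium Test: A Sparse Genome Scan Costs No More Than One SNP

Claude

*Autonomous unpublished manuscript*

Family-based association studies need to publish significant single nucleotide polymorphisms (SNPs) without exposing the families. Existing differentially private methods for the transmission disequilibrium test (TDT) divide the privacy budget among the released SNPs. In this study, we determine how much data privacy must cost. We assume multiplicative risk, a fixed budget $\epsilon$, and $n\to\infty$ trios. The level is at least inverse polynomial in $n$, and the power is bounded away from the level and from one.

At a SNP where the number of doubly heterozygous couples diverges, every private test loses at least as much power as discarding $8/\sinh^2(\epsilon/2)-o(1)$ informative transmissions. We attain this constant at all SNPs simultaneously, with total budget $\epsilon$. For this we assume a Bonferroni level, polynomially many common SNPs in independent blocks of bounded size, no nearly perfect linkage disequilibrium, and at most $n^{1/2-\delta}$ associated SNPs. The comparison is at equal size, or at the nominal level if the SNPs are independent. The exponent $1/2$ cannot be increased.

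Our basic algorithm is private and controls false positives at every sample size, under any stratification and linkage disequilibrium. When each family has at most one informative transmission, our single-SNP test is also uniformly most powerful unbiased among private tests for every $n$.

**Keywords:** Differential Privacy; GWAS; TDT; Deficiency.

## 1. Introduction

The TDT [17] compares how often heterozygous parents pass each of their two alleles to an affected child. Its null distribution follows from Mendel's laws, so it stays valid in a stratified population. This is a main reason to recruit families for genome wide association studies (GWAS). However, aggregate genomic statistics can reveal who took part [13]. Differential privacy [7] offers a way to publish the findings with a formal guarantee.

Johnson and Shmatikov [14] introduced the shortest Hamming distance (SHD) score for private SNP selection, and Wang et al. [18] applied it to the TDT. Yamamoto and Shibuya [19] gave a fast exact algorithm for this score, as well as an approximate score of sensitivity 1. They select $K$ SNPs with budget $\epsilon/K$ each. They name the release of non-significant SNPs as a limitation, and they ask about other scores and about families with several affected children. Behind these points is a basic question: how much more data does a private study need to find the same SNPs with the same error rate?

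Optimal private tests are known in a few settings. Awan and Slavković [1] found them for a binomial count with a public number of trials. In the TDT this number is private, because it counts heterozygous parents. For the comparison of two proportions, which also has a nuisance parameter, Awan and Vadhan [2] showed that a uniformly most powerful unbiased private test need not exist. Such tests do exist under weaker privacy notions that leave the conditioning statistic unprotected [2, 5]. Chen et al. [4] obtained tests with asymptotic relative efficiency one under Gaussian differential privacy. Relative efficiency cannot distinguish ten extra families from ten thousand, so we use the finer notion of deficiency [12].

In this study, we show that for fixed $\epsilon$ and non-trivial power, the asymptotic cost of privacy is

$$D_L(\epsilon)=\frac{2L^2}{\sinh^2(\epsilon/2)}$$

informative transmissions. Here $L$ is the largest number of such transmissions in one family, so $L=2$ for trios and $L=2s$ for $s$ affected children. The lower bound requires that the number of families attaining $L$ diverges. It then holds even for a test that spends the whole budget on one SNP named in advance (Theorem 4).

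Our main result is that a scan of the whole genome attains the same constant at each SNP, under the sparsity and dependence conditions listed in the abstract (Theorem 5). The scan need not know the number of associated SNPs. If far more than $\sqrt n$ independent common SNPs have non-trivial power, then the average cost of every private method diverges (Theorem 6). For $L=1$, which is McNemar's test, we also prove exact finite-sample optimality (Theorem 2).

Section 2 gives the definitions. Section 3 presents the algorithms and their finite-sample guarantees. Section 4 evaluates their cost and proves the lower bounds. Section 5 discusses limitations and open questions.

## 2. Preliminaries

### 2.1. *TDT*

A dataset consists of $n$ families and $m$ SNPs. A transmission is *informative* if the parent is heterozygous. Each family has at most $L$ informative transmissions at a SNP, where $L$ is a constant. At a given SNP, let $b$ and $c$ count the informative transmissions of the alleles $M_1$ and $M_2$, and put

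$$N=b+c,\qquad x=|b-c|/2.$$

The TDT statistic is $4x^2/N$. We add a subscript $j$ when the SNP must be named.

Except in Theorem 2, probabilities are conditional on the parents, whose genotypes are arbitrary. This covers every form of stratification. Families are independent. A SNP has *rate* $\tau$ if its informative transmissions are independent and each carries $M_1$ with probability $\tau$. It is *null* if $\tau=1/2$.

When we vary $\tau$ at one SNP, we keep fixed the conditional law of the rest of each family's record given its transmissions at that SNP. This describes a causal SNP with multiplicative relative risk $\tau/(1-\tau)$.

### 2.2. *Differential Privacy*

**Definition 1.** (*$\epsilon$-Differential Privacy* [7]) A mechanism $\mathcal M$ is $\epsilon$-differentially private ($\epsilon$-DP) if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]$ for every event $E$ and all datasets $X,X'$ that differ in one family.

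A function has *sensitivity* 1 if it changes by at most 1 between such datasets. Let $G_\epsilon$ be the two-sided geometric variable:

$$\Pr[G_\epsilon=g]=\frac{1-q}{1+q}\,q^{|g|},\qquad q=e^{-\epsilon},\qquad \operatorname{Var}G_\epsilon=\frac{2q}{(1-q)^2}.$$

Note that $D_L(\epsilon)=4\operatorname{Var}(LG_\epsilon)=8L^2q/(1-q)^2$.

We use three standard facts.

- Adding $G_\epsilon$ to an integer of sensitivity 1 is $\epsilon$-DP [10].
- If $f(\cdot,S)$ has sensitivity 1 for every $S$ and the weights $\mu(S)$ are fixed, then sampling $S$ with probability proportional to $\mu(S)e^{-\eta f(X,S)}$ is $2\eta$-DP [15].
- Budgets add under adaptive composition [8].

### 2.3. *The Cost of a Test*

The *size* of a test at a SNP is its rejection probability at $\tau=1/2$. Its *power* is the average of its rejection probabilities at $\tau$ and $1-\tau$.

Let $p_0$ and $p_\tau$ be the probability mass functions of $x$ at the rates $1/2$ and $\tau$. With $\lambda=|\log(\tau/(1-\tau))|$, the average of the two likelihood ratios of the whole dataset is

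$$\ell(x)=\frac{p_\tau(x)}{p_0(x)}=\frac{\cosh(\lambda x)}{\cosh^N(\lambda/2)}.$$

Hence size and power depend only on the *profile* $\phi(x)$, which is the null probability of rejection given $x$. They equal $\sum p_0\phi$ and $\sum p_\tau\phi$, respectively.

Since $\ell$ is increasing, the most powerful test of size $a$ is the non-private exact TDT

$$\phi^\circ(x)=\mathbf 1[x>x_0]+\gamma\,\mathbf 1[x=x_0],\qquad 0<\gamma\le1.$$

We call $x_0$ the critical value and write $\beta_N(a)$ for the power of this test.

**Definition 2.** (*Cost*) If a test has size at most $a$ and power $\beta$, its cost at level $a$ is

$$\operatorname{cost}(a)=\frac{\beta_N(a)-\beta}{\Delta_N(a)},\qquad \Delta_N(a)=\frac{\beta_N(a)-\beta_{N-2}(a)}{2}.$$

Thus the cost is the lost power, measured in informative transmissions. This is the deficiency of Hodges and Lehmann [12] in local form. We average over two transmissions because the lattice of $x$ depends on the parity of $N$.

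**Definition 3.** (*Regular SNP*) Fix constants $c_0,C_0>0$ and let $N\to\infty$. A SNP is regular at level $a$ if $N^{-C_0}\le a\le1/2$ and $a+c_0\le\beta_N(a)\le1-c_0$.

Both $a$ and $\tau$ may depend on $N$, so genome wide significance levels are included.

## 3. Methods

We first construct a score of sensitivity 1 that gives an exact test at one SNP. We then use it to scan all SNPs. Throughout, $U$ is uniform on $(-1/2,1/2)$, and all noise variables are drawn independently.

### 3.1. *Algorithm for One SNP*

Let $t_N(\alpha,\epsilon)$ be the smallest $t$ such that $\Pr[x+U+LG_\epsilon>t]\le\alpha$ at a null SNP with $N$ informative transmissions. Equality holds because the sum has a continuous distribution. These thresholds can be tabulated for all $N\le Ln$ before the data are seen.

**Algorithm 1** Private exact TDT.

**Input:** Counts $b,c$, level $\alpha\in(0,1)$, and budget $\epsilon$.
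**Output:** Whether the SNP is significant.

1. Draw $U$ and compute the score $s=\left\lceil \big(x+U-t_N(\alpha,\epsilon)\big)/L\right\rceil$.
2. Report significance if and only if $s+G_\epsilon\ge1$.

For $L=2$, the score has the shape of the approximate SHD score in [19]. Its boundary is a quantile of the noisy statistic in place of a chi-squared contour. This quantile depends on the private number $N$, but the dependence uses no additional budget.

**Theorem 1.** *For every value of $U$, the score $s$ has sensitivity 1. Algorithm 1 is $\epsilon$-DP and reports a null SNP with probability exactly $\alpha$.*

**Proof.** Suppose that a family with $h$ informative transmissions is replaced by one with $h'$. Then $x$ changes by at most $(h+h')/2$.

By appending fair coins, we can couple the null versions of $x$ for the old total $N$ and the new total $N'$ so that they differ by at most $|h-h'|/2$. Therefore $|t_N-t_{N'}|\le|h-h'|/2$. In total, $x-t_N$ changes by at most

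$$\frac{h+h'}2+\frac{|h-h'|}2=\max\{h,h'\}\le L.$$

So $s$ changes by at most 1, and privacy follows. Finally, $s+G_\epsilon\ge1$ is equivalent to $x+U+LG_\epsilon>t_N$. □

The case $L=1$ is one of the two settings simulated in [19]. In this case Algorithm 1 is exactly optimal. For fixed $N$ it is the two-sided binomial test of [1], and Theorem 1 shows that these tests fit together privately as $N$ varies. Recall that a level-$\alpha$ test is *unbiased* if it rejects with probability at least $\alpha$ under every alternative.

**Theorem 2.** *Let $L=1$, and let each family be informative independently with unknown probability $p\in(0,1)$. For every $n,\alpha,\epsilon$, Algorithm 1 is unbiased. It has the largest rejection probability among all unbiased $\epsilon$-DP level-$\alpha$ tests, simultaneously at every $p$ and every $\tau\ne1/2$.*

**Proof.** Take a competing test and average it over permutations of the families. This preserves privacy and rejection probabilities, and gives a function $\varphi(b)$ for each $N$.

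The overall rejection probability is a polynomial in $(p,\tau)$. By unbiasedness, at $\tau=1/2$ it equals $\alpha$ and has zero derivative in $\tau$, for all $p$. The polynomials $p^N(1-p)^{n-N}$ are linearly independent. Hence for every $N$, under the null hypothesis,

$$\mathbb E\,\varphi(b)=\alpha,\qquad \mathbb E\,(b-N/2)\varphi(b)=0.\tag{1}$$

Let $F$ be the distribution function of $G_\epsilon+U$. Algorithm 1 rejects with probability $\varphi^*(b)=F(|b-N/2|-t_N)$, which also satisfies (1).

Define the increasing function $\Psi(z)=\min\{z/q,\ 1-q(1-z)\}$. Privacy gives $\varphi(b\pm1)\le\Psi(\varphi(b))$. A unit step to the right multiplies the density of $G_\epsilon+U$ by $1/q$ at points below $-1/2$, and by $q$ at points above $-1/2$. It follows that $F(y+1)=\Psi(F(y))$.

Consequently, if $\varphi\le\varphi^*$ at some $b$, the same holds at the next point away from $N/2$. So $I=\{b:\varphi(b)>\varphi^*(b)\}$ is an interval. If $I$ is empty, then $\varphi^*\ge\varphi$ everywhere.

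Otherwise, consider the convex likelihood ratio $r(b)=(2\tau)^b(2-2\tau)^{N-b}$. Let $\bar r$ be the affine function that agrees with $r$ at $\min I-1/2$ and $\max I+1/2$. Then $(\varphi^*-\varphi)(r-\bar r)\ge0$ at every $b$, and (1) gives $\mathbb E(\varphi^*-\varphi)\bar r=0$. Thus $\mathbb E(\varphi^*-\varphi)r\ge0$.

Averaging over $N$ proves optimality. Comparison with the constant test $\alpha$ proves unbiasedness. □

### 3.2. *Algorithm for the Whole Genome*

A SNP far from its threshold can be decided with very little budget. We therefore spend a vanishing part of $\epsilon$ to find the borderline SNPs and spend the rest on them. The idea of paying only for borderline queries appears in [3, 6]. Our first step is a one-sided variant of the set-valued exponential mechanisms in [11, 16].

**Algorithm 2** Selection of the SNPs with positive scores.

**Input:** Integers $v_1,\dots,v_m$, each of sensitivity 1, and parameters $\eta,\xi>0$.
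**Output:** A set $S$ of SNPs.

1. Sample $S$ with probability proportional to $\xi^{|S|}e^{-\eta f(S)}$, where $f(S)=\max(\{0\}\cup\{v_j:j\notin S\})$.

**Lemma 1.** *Algorithm 2 is $2\eta$-DP and takes $O(m\log m)$ arithmetic operations. If $v_j\le0$, then $\Pr[j\in S]\le\xi$. For each integer $y\ge1$,*

$$\Pr[f(S)=y]\le e^{-\eta y}(1+1/\xi)^{n_v(y)},\qquad n_v(y)=\#\{j:0<v_j\le y\}.$$

**Proof.** The function $f$ has sensitivity 1, which gives privacy. A SNP with $v_j\le0$ does not affect $f$, so it is included independently with probability $\xi/(1+\xi)$.

Now restrict attention to the $k$ SNPs with $v_j>0$. The set of all of them has weight $\xi^k$. The sets with $f(S)=y$ contain every SNP with $v_j>y$, so their total weight is at most $e^{-\eta y}\xi^{k-n_v(y)}(1+\xi)^{n_v(y)}$. Taking the ratio gives the bound.

To sample, sort the scores in decreasing order. The first omitted position is $i$ with weight $\xi^{i-1}(1+\xi)^{m-i}e^{-\eta\max\{v_{(i)},0\}}$, and omitting nothing has weight $\xi^m$. Positions after $i$ are included independently with probability $\xi/(1+\xi)$. □

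For $n\ge3$ and $m\ge2$, we set

$$R=\lceil\log n\rceil,\quad \eta=\frac{\epsilon}{10R},\quad \xi=\frac{\alpha}{mn^2},\quad \Lambda=\log(1+1/\xi),\quad w=\left\lceil\frac{2R\Lambda}{\eta}\right\rceil,$$

and $\epsilon'=\epsilon-5\eta$, $\alpha'=\alpha-2\xi$. Every geometric variable $G$ below has parameter at least $\eta$, so $\Pr[G\ge w]=\Pr[G\le-w]\le\xi$.

The scan has two versions. The *basic* version drops the borderline SNPs if there are several. The *adaptive* version shares the budget among them.

**Algorithm 3** Private genome wide TDT.

**Input:** Counts for all SNPs, level $\alpha$ per SNP, and total budget $\epsilon$.
**Output:** A set of significant SNPs.

1. For each $j$, draw $U_j$. For $r\in\{1,R\}$, let $s_j^{(r)}$ be the score of Algorithm 1 with level $\alpha'$ and budget $\epsilon'/r$. Let $s_j^-$ and $s_j^+$ be the smaller and the larger of these two scores.
2. Obtain $S$ from Algorithm 2 with $v_j=s_j^--w$. Obtain $T$ from Algorithm 2 with $v_j=s_j^++2w$. Let $B=T\setminus S$.
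3. Let $d_j=\max\{s_j^-,-s_j^+,w\}$, and let $d_{(2)}$ be the second smallest $d_j$. In the basic version, set $r=1$. In the adaptive version, set $r=1$ if $d_{(2)}+G_\eta\ge3w$, and $r=R$ otherwise.
4. For each $j$, draw a copy $G^j$ of $G_{\epsilon'/r}$. Let $E_j$ be the event $s_j^{(r)}+G^j\ge1$.
5. If $|B|\le r$, output $S\cup\{j\in B:E_j\text{ holds}\}$. Otherwise output $S$.

Given the table of thresholds, the scan takes $O(nm+m\log m)$ arithmetic operations, including the counting.

**Theorem 3.** *Both versions of Algorithm 3 are $\epsilon$-DP. The basic version reports each null SNP with probability at most $\alpha$, under any dependence among SNPs. The adaptive version does so for each null SNP that is independent of the other SNPs.*

**Proof.** Fix the $U_j$. Minima, maxima and order statistics preserve sensitivity 1. So Step 2 uses budget $4\eta$, and Step 3 uses at most $\eta$. Given $S$, $T$ and $r$, the output depends on at most $r$ tests of budget $\epsilon'/r$ each. The total is at most $\epsilon$.

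If $j$ is reported, then either $E_j$ holds, or $j\in S$ and $E_j$ fails. The latter has probability at most $\xi$ on every dataset. This follows from Lemma 1 if $s_j^-\le w$, and from the tail of $G^j$ otherwise. In the basic version, $\Pr[E_j]=\alpha'$ by Theorem 1, and the claim follows.

In the adaptive version, let $r^*$ be the result of Step 3, with the same noise, when $d_j$ is replaced by $w$. It is independent of $U_j$ and of the data at $j$. Hence the test that uses $r^*$ in place of $r$ has size exactly $\alpha'$.

If $d_j=w$, then $r=r^*$. If $d_j>w$, then the tests for the two values of $r$ both reject with probability at least $1-\xi$, or both with probability at most $\xi$. Therefore

$$|\Pr[E_j]-\alpha'|\le\xi,\tag{2}$$

and $j$ is reported with probability at most $\alpha'+2\xi=\alpha$. □

In particular, the basic version has family-wise error rate at most $m\alpha$.

## 4. Evaluation

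We evaluate the algorithms analytically. In this section $\epsilon$, $L$, $c_0$ and $C_0$ are fixed, and all estimates are uniform given the fixed constants.

### 4.1. *Loss of Power*

Fix a level $a$ and let $k=\ell(x_0)$. Since $\ell\ge k$ wherever $\phi^\circ>0$, we have $ka\le1$. For a profile $\phi$ with power $\beta$, define its *regret* by

$$\operatorname{Reg}(\phi)=\sum_x p_0(x)\,|\ell(x)-k|\,|\phi^\circ(x)-\phi(x)|=\beta_N(a)-\beta-k\,(a-\text{size of }\phi).\tag{3}$$

The equality holds because $(\ell-k)(\phi^\circ-\phi)\ge0$ at every point.

**Lemma 2.** *Let $N^{-C_0}\le a\le1/2$. The following hold uniformly for integers $|u|\le N^{1/4}$.*

*(a) $p_0(x_0+u)=(1+o(1))p_0(x_0)$, and $a/(N+1)\le p_0(x_0)=O\big(a\sqrt{\log N/N}\big)$.*

*(b) If the SNP is regular, then $p_\tau(x_0+u)=(1+o(1))p_\tau(x_0)$. Moreover, $\kappa:=p_\tau(x_0)\lambda\tanh(\lambda x_0)$ is $\Omega(1/N)$, and*

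$$p_0(x_0+u)\,|\ell(x_0+u)-k|=(1+o(1))\,\kappa|u|.$$

**Proof.** (a) The central limit theorem gives $x_0=\Omega(\sqrt N)$, and Hoeffding's inequality gives $x_0=O(\sqrt{N\log N})$. Within $O(\sqrt{N\log N})$ of $N/2$, consecutive binomial probabilities have ratio $1+O(\sqrt{\log N/N})$. This proves the first claim.

It also shows that the $\lfloor\sqrt{N/\log N}\rfloor$ atoms after $x_0$ each have mass $\Omega(p_0(x_0))$. Their total is at most $a$, which gives the upper bound. The lower bound holds because $p_0$ decreases on $x>0$ and $\Pr[x\ge x_0]\ge a$.

(b) Since $c_0\le\beta_N(a)\le1-c_0$, Chebyshev's inequality gives

$$N|\tau-1/2|=x_0+O(\sqrt N).\tag{4}$$

Since $\beta_N(a)-a\ge c_0$, Pinsker's inequality gives $|\tau-1/2|=\Omega(N^{-1/2})$. Thus $\Omega(N^{-1/2})\le\lambda=O(\sqrt{\log N/N})$ and $\lambda x_0=\Omega(1)$.

The ratio estimate in (a) now applies at rate $\tau$ as well. By (4) and the local limit theorem, $p_\tau(x_0)=\Omega(N^{-1/2})$, so $\kappa=\Omega(1/N)$. Finally, the weight in question equals

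$$p_\tau(x_0+u)\left|1-\frac{\cosh(\lambda x_0)}{\cosh(\lambda(x_0+u))}\right|.$$

Since $\lambda u\to0$ and $\lambda x_0=\Omega(1)$, the second factor is $(1+o(1))\lambda|u|\tanh(\lambda x_0)$. □

**Lemma 3.** *Let the SNP be regular at level $a$.*

*(a) Let $Z$ be a symmetric integer variable with exponential tails, uniformly in $N$, and let $\psi_t(x)=\Pr[x+Z+U>t]$. If $\psi_t$ has size $a+o(p_0(x_0))$, then $\operatorname{Reg}(\psi_t)=\kappa\,(\operatorname{Var}Z/2+o(1))$.*

*(b) $\Delta_N(a)=(1+o(1))\,\kappa/8$.*

**Proof.** (a) First let $t=x_0+\theta$ with $|\theta|\le1$. In the sums below, the terms with $|u|>N^{1/4}$ are smaller than any power of $1/N$, and Lemma 2 applies to the others.

For every real $z$, we have $\sum_u(\Pr[u+U>z]-\mathbf 1[u>0])=1/2-z$. We put $z=\theta-Z$ and use $\mathbb EZ=0$ to obtain

$$\text{size of }\psi_t=\sum_{x>x_0}p_0(x)+p_0(x_0)\,\big(1/2-\theta+o(1)\big).$$

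The size is monotone in $t$. So the hypothesis forces $\theta=1/2-\gamma+o(1)$, and hence $|\theta|\le1/2+o(1)$. Next,

$$\operatorname{Reg}(\psi_t)/\kappa=\sum_u|u|\,\big|\mathbf 1[u>0]-\Pr[u+Z+U>\theta]\big|+o(1).$$

This sum is uniformly Lipschitz in $\theta\in[-1,1]$. For $|\theta|\le1/2$, we pair $u$ with $-u$ and use the symmetry of $Z$. The sum becomes

$$\sum_{u>0}u\,\big(2\Pr[Z>u]+\Pr[Z=u]\big)=\sum_{z>0}z^2\Pr[Z=z]=\operatorname{Var}Z/2.$$

(b) Discard two of the $N$ transmissions and apply the exact TDT of size $a$, with critical value $x_0'$. By (3), the regret of this test is $2\Delta_N(a)$.

Its profile is 0 below $x_0'-1$ and 1 above $x_0'+1$. Since its size is $a$, we get $|x_0'-x_0|\le2$. Given any $x$ near $x_0$, the two discarded transmissions are asymptotically independent fair coins. So the profile agrees with some $\psi_t$ for $Z=\operatorname{Bin}(2,1/2)-1$, apart from an error $o(1)$ at three points. By (a) and Lemma 2, the regret is $\kappa(1/4+o(1))$. □

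### 4.2. *One SNP*

**Theorem 4.** *Let a SNP be regular at level $a$. Algorithm 1 at level $a$ has $\operatorname{cost}(a)=D_L(\epsilon)+o(1)$. If the number $M$ of families with $L$ informative transmissions tends to infinity, then every $\epsilon$-DP test of size at most $a$ has $\operatorname{cost}(a)\ge D_L(\epsilon)-o(1)$. The test may use the entire dataset.*

**Proof.** The first claim follows from (3) and Lemma 3 with $Z=LG_\epsilon$. For the second, we show that the profile inherits the privacy constraints over steps of length $L$. We then minimize the regret under these constraints.

*Step 1: constraints on the profile.* Encode the informative transmissions as $y\in\{0,1\}^N$, and let $g(y)$ be the rejection probability given $y$. If $y$ and $y'$ differ within one family, we can couple the records of all other families to be equal. Privacy then gives

$$q\,g(y')\le g(y),\qquad q\,(1-g(y'))\le1-g(y).\tag{5}$$

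Let $b=N/2+o(N)$. Join a string of weight $b$ to one of weight $b+L$ if the second arises by turning a family with $L$ zeros into a family with $L$ ones.

The degree $A(y)$ of a string of weight $b$ is a sum of $M$ indicators. Under the uniform distribution on such strings, these indicators are pairwise negatively correlated. So $\operatorname{Var}A\le\mathbb EA=(1+o(1))2^{-L}M$.

The lower end of a uniformly random edge has density $A/\mathbb EA$ with respect to the uniform distribution. It is therefore within $O(M^{-1/2})$ of uniform in total variation. The same holds for the upper end.

We average (5) over the edges, in both directions, and then over the two signs of $b-N/2$. This shows that $\phi(x)$ and $\phi(x+L)$ satisfy (5), in both directions, up to an additive $o(1)$.

Take a subsequence on which the cost tends to its lower limit and $\phi(x_0+u)\to\psi(u)$ for every integer $u$. Then $\psi(u)$ and $\psi(u+L)$ satisfy (5) exactly. By (3), Lemmas 2 and 3, and Fatou's lemma,

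$$\liminf\operatorname{cost}(a)\ge8\sum_u|u|\,\big|\mathbf 1[u>0]-\psi(u)\big|.\tag{6}$$

*Step 2: minimization.* Fix a residue $\rho\in\{1,\dots,L\}$, and put $e_+=1-\psi(\rho)$ and $e_-=\psi(\rho-L)$. For $i\ge0$, we have $1-\psi(\rho+iL)\ge q^ie_+$ and $\psi(\rho-L-iL)\ge q^ie_-$. So this residue class contributes at least $A_+e_++A_-e_-$ to the sum in (6), where

$$A_+=\frac{\rho}{1-q}+\frac{Lq}{(1-q)^2},\qquad A_-=\frac{L-\rho}{1-q}+\frac{Lq}{(1-q)^2}.$$

The constraints between $\rho-L$ and $\rho$ give $qe_++e_-\ge q$ and $e_++qe_-\ge q$.

Both $A_+$ and $A_-$ lie between $Lq/(1-q)^2$ and $L/(1-q)^2$. Hence $(A_+,A_-)$ is a nonnegative combination of $(q,1)$ and $(1,q)$. The two coefficients sum to $(A_++A_-)/(1+q)=L/(1-q)^2$. Therefore $A_+e_++A_-e_-\ge Lq/(1-q)^2$.

Summing over the $L$ residues, the right side of (6) is at least $8L^2q/(1-q)^2=D_L(\epsilon)$. □

Table 1 shows the constant for trios. Its last row is the lower bound for a method that decides each of ten SNPs by a separate test of budget $\epsilon/10$. At allele frequency $1/2$ under random mating, a trio has about one informative transmission on average.

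Table 1. Asymptotic cost for trios, in informative transmissions.

| $\epsilon$ | 0.5 | 1 | 2 | 3 |
|---|---|---|---|---|
| $D_2(\epsilon)$ | 125.4 | 29.5 | 5.8 | 1.8 |
| $D_2(\epsilon/10)$ | 12,797 | 3,197 | 797 | 353 |

### 4.3. *A Sparse Genome*

We regard the event that Algorithm 3 reports SNP $j$ as a test at $j$.

**Theorem 5.** *Fix $\delta\in(0,1/2]$, and let $n\to\infty$ with $m\le n^{C_0}$ and $m\alpha\le1$. Let $j$ be any SNP that is regular at level $\alpha$ and has $N_j\ge c_0n$. Assume the following.*

*(i) The SNPs form mutually independent blocks of size at most $C_0$.*

*(ii) For every $l\ne j$, the conditional variance of $b_l$, given any value of the transmissions at $j$, is at least $c_0n$.*

*(iii) Outside the block of $j$, at most $n^{1/2-\delta}$ SNPs are not null.*

*Then Algorithm 3 has the following properties at $j$.*

*(a) The basic version has size $a\le\alpha$ with $a=(1-o(1))\alpha$, and $\operatorname{cost}(a)\le D_L(\epsilon)+o(1)$.*

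*(b) If $j$ is independent of the other SNPs, the adaptive version has size at most $\alpha$ and $\operatorname{cost}(\alpha)\le D_L(\epsilon)+o(1)$.*

Condition (ii) says that the other SNPs are common and are not nearly determined by $j$. For independent SNPs with rates bounded away from 0 and 1, it only asks that $N_l=\Omega(n)$.

**Proof.** We have $w=O(\log^3n)$, and (ii) gives $N_l=\Theta(n)$ for all $l$. Let $x_{0l}$ be the critical value at SNP $l$ for level $\alpha$. In Steps 2 and 3 we condition on an arbitrary value of the transmissions at $j$.

*Step 1: location of the scores.* Each threshold $t$ used at SNP $l$ satisfies, under the null distribution,

$$\Pr[x>t+Lw+1]-2\xi\le\alpha'\le\Pr[x>t-Lw-1]+2\xi.$$

By Lemma 2(a), the atoms next to $x_{0l}$ have mass $\Omega(\alpha/n)$, which is much larger than $\xi$. Hence $t=x_{0l}+O(w)$, and

$$s_l^\pm=(x_l-x_{0l})/L+O(w).\tag{7}$$

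For integers $y\ge w$, let $\nu(y)$ count the SNPs $l\ne j$ with $-C_1w\le x_l-x_{0l}\le C_1y$. By (7), we can choose the constant $C_1$ so that:

- $d_l<4w$ implies $|x_l-x_{0l}|\le C_1w$;
- $n_v(y)\le\nu(y)+1$ in both calls of Algorithm 2.

*Step 2: few SNPs are borderline.* By (ii) and the Berry–Esseen theorem, each $l\ne j$ is counted in $\nu(y)$ with probability $O(y/\sqrt n)$. For a null SNP outside the block of $j$, Lemma 2(a) and the monotonicity of $p_0$ give the bound $O(y\alpha\sqrt{\log n/n})$. By (iii) and $m\alpha\le1$, for large $n$,

$$\mathbb E\,\nu(y)\le y\,n^{-\delta/2}.\tag{8}$$

Put $z_y=\eta y/(2\Lambda)\ge R$. If $\nu(y)+1>z_y$, then at least $h=\lceil z_y/(2C_0)\rceil$ blocks contain a counted SNP. The blocks are independent, so this has probability at most

$$\big(e\,\mathbb E\nu(y)/h\big)^h\le n^{-\delta h/3}.$$

Since $z_y\ge\log n$ and $\Lambda/\eta=O(\log^2n)$, the sum of these bounds over $y\ge w$ is $O(n^{-2})$. Outside this event, $\nu(y)+1\le z_y$ for all $y\ge w$. In particular, $\nu(w)+1\le R$. Lemma 1 then bounds the probability that a call of Algorithm 2 omits a SNP with $v_l\ge w$ by $\sum_{y\ge w}e^{-\eta y/2}=O(\xi)$.

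*Step 3: the decision at $j$.* We combine Step 2, Lemma 1 and $m\xi\le n^{-2}$. With probability $1-O(n^{-2})$, we have $\nu(w)+1\le R$, $|G^j|<w$, $|G_\eta|<w$, and

$$\{l:s_l^-\ge2w\}\subseteq S\subseteq\{l:s_l^->w\},\qquad \{l:s_l^+\ge-w\}\subseteq T\subseteq\{l:s_l^+>-2w\}.$$

Assume that all of this holds. Then $j\in S$ implies $E_j$, and $j\notin S\cup T$ implies that $E_j$ fails. Thus, whenever $j\notin B$ or $|B|\le r$, the SNP $j$ is reported exactly when $E_j$ holds. Moreover $B\subseteq\{l:d_l<2w\}$, so $|B|\le\nu(w)+1\le R$. We draw two consequences.

First, if $\nu(w)=0$, then $B\subseteq\{j\}$ and $d_{(2)}\ge4w$. Both versions then have $r=1$, and they decide $j$ by Algorithm 1 with parameters $(\alpha',\epsilon')$.

Second, the adaptive version always has $|B|\le r$. Indeed, $|B|\ge2$ implies $d_{(2)}<2w$ and hence $r=R$.

*Step 4: the regret.* We now drop the subscript $j$. Let $\phi$ be the profile of either version, and let $\psi$ be the profile of Algorithm 1 with parameters $(\alpha',\epsilon')$. There are three ranges.

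- If $|x-x_0|\le C_1w$, then $|\phi-\psi|=O(wn^{-\delta/2})$, by Step 3 and (8).
- If $x>x_0+C_1w$, then $1-\phi$ and $1-\psi$ are $O(n^{-2})$. Here the weight in (3) is at most $p_\tau(x)$.
- If $x<x_0-C_1w$, then $\phi\le\Pr[j\in S\cup T\mid x]\le2\xi$ and $\psi\le\xi$. Here the weight in (3) is at most $p_0(x)/\alpha$.

By Lemma 2(b), the two regrets at level $\alpha$ differ by $O(\kappa w^3n^{-\delta/2})+O(n^{-2})=o(\kappa)$. The size of $\psi$ is $\alpha-2\xi=\alpha+o(p_0(x_0))$, and $\epsilon'\to\epsilon$. So Lemma 3 gives

$$\operatorname{Reg}(\phi)=\big(D_L(\epsilon)+o(1)\big)\,\Delta_N(\alpha).\tag{9}$$

*Step 5: proof of (a).* Theorem 3 gives $a\le\alpha$. The three estimates in Step 4 give $a\ge\alpha-o(p_0(x_0))$, so $a=(1-o(1))\alpha$ by Lemma 2(a).

It follows that the critical value at level $a$ is $x_0$ or $x_0+1$. The SNP is also regular at level $a$, with slightly different constants, because $\beta_N(a)\ge(a/\alpha)\beta_N(\alpha)$. Lemmas 2 and 3 now give $\Delta_N(a)=(1+o(1))\Delta_N(\alpha)$.

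The exact TDT of size $a$ has nonnegative regret at level $\alpha$. That is, $\beta_N(a)\le\beta_N(\alpha)-k(\alpha-a)$. By (3), $\beta_N(a)-\beta\le\operatorname{Reg}(\phi)$, and (9) proves (a).

*Step 6: proof of (b).* Consider the null probability that $E_j$ holds but $j$ is not reported. Given $x<x_0-C_1w$, it is at most $\xi$. Given any other $x$, it is $O(n^{-2})$ by the second consequence in Step 3. These other values have total null probability $O(\alpha)$ by Lemma 2(a).

With (2), this shows that the size is at least $\alpha(1-O(n^{-2}))$. It is at most $\alpha$ by Theorem 3. Since $k\alpha\le1$, equation (3) gives $\beta_N(\alpha)-\beta\le\operatorname{Reg}(\phi)+O(n^{-2})$. As $\Delta_N(\alpha)=\Omega(1/n)$, (9) proves (b). □

### 4.4. *Many Associated SNPs*

We finally show that the exponent in condition (iii) is the right one. The proof is a tracing argument in the style of [9], restricted to the SNPs near their thresholds.

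**Theorem 6.** *Let all SNPs be independent. Suppose that $K$ of them have $N_j\ge c_0n$ and are regular at levels $a_j$, and that $K/\sqrt n\to\infty$. Consider any $\epsilon$-DP mechanism that reports a set of SNPs and has size at most $a_j$ at each of these SNPs. Its average cost over them is $\Omega(\min\{K^2/n,\sqrt n\})$.*

**Proof.** Below, $j$ ranges over these $K$ SNPs. After relabeling alleles, we may assume $\tau_j>1/2$. Let $\chi_j$ indicate that $j$ is reported, and put $g_j(b)=\mathbb E[\chi_j\mid b_j=b]$. Let $b_{0j}=N_j/2+x_{0j}$, where $x_{0j}$ is the critical value at level $a_j$.

Fix an integer $1\le\sigma\le(c_0n)^{1/4}$. Let $\pi_j$ be the probability mass function of $\operatorname{Bin}(N_j-1,\tau_j)$, and define

$$W_j(z)=\frac{\mathbf 1[\,b_{0j}-\sigma\le z<b_{0j}+\sigma\,]}{N_j\,\tau_j(1-\tau_j)\,\pi_j(z)}.$$

To each informative transmission $y\in\{0,1\}$ at SNP $j$, we attach the variable $V=W_j(b_j-y)(y-\tau_j)$. It has mean zero given all other transmissions. By (4) and the local limit theorem, $\pi_j=\Omega(n^{-1/2})$ on the support of $W_j$. Hence $\mathbb EV^2=O(\sigma n^{-3/2})$.

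Let $Y_{ij}$ be the sum of these variables over the transmissions of family $i$ at SNP $j$. Then $\mathbb EY_{ij}^2=O(\sigma n^{-3/2})$, and

$$\sum_iY_{ij}=b_j(1-\tau_j)W_j(b_j-1)-(N_j-b_j)\tau_jW_j(b_j).$$

We use $b\Pr[b_j=b]=N_j\tau_j\pi_j(b-1)$ and $(N_j-b)\Pr[b_j=b]=N_j(1-\tau_j)\pi_j(b)$. The expectation against $\chi_j$ then telescopes:

$$\mathbb E\Big[\chi_j\sum_iY_{ij}\Big]=g_j(b_{0j}+\sigma)-g_j(b_{0j}-\sigma).\tag{10}$$

Let $\chi'$ be the output when family $i$ is replaced by a fixed record, and put $H=\sum_j\chi_j'Y_{ij}$. Given the other families and $\chi'$, the variables $Y_{ij}$ are independent over $j$ and have mean zero. So $\mathbb EH=0$ and $\mathbb EH^2=O(K\sigma n^{-3/2})$.

On every dataset, the law of $\chi$ has density between $e^{-\epsilon}$ and $e^\epsilon$ with respect to the law of $\chi'$. Therefore

$$\mathbb E\sum_j\chi_jY_{ij}\le\mathbb EH+(e^\epsilon-1)\,\mathbb E|H|=O\big(\sqrt{K\sigma}\,n^{-3/4}\big).$$

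Summing over the $n$ families and using (10), we obtain

$$\sum_j\big(g_j(b_{0j}+\sigma)-g_j(b_{0j}-\sigma)\big)=O\big(\sqrt{K\sigma}\,n^{1/4}\big).$$

The right side is at most $K/2$ for all $\sigma$ up to some $\sigma_*=\Theta(\min\{K/\sqrt n,\ n^{1/4}\})$. For these $\sigma$, the error $e_j(\sigma)=1-g_j(b_{0j}+\sigma)+g_j(b_{0j}-\sigma)$ has average at least $1/2$ over $j$.

The profile at $j$ is the average of $g_j$ over the two signs of $b-N_j/2$. So (3) and Lemmas 2 and 3 show that the cost at $j$ is at least $(4-o(1))\sum_{\sigma\le\sigma_*}\sigma\,e_j(\sigma)$. The average of this over $j$ is $\Omega(\sigma_*^2)$. □

## 5. Conclusion

We determined the asymptotic cost of differential privacy for the TDT at regular SNPs with many fully informative families. It is $2L^2/\sinh^2(\epsilon/2)$ informative transmissions. Under the conditions of Theorem 5, one budget pays for the whole genome at this same cost. A bounded average cost is impossible once the number of independent, common, regular SNPs is much larger than $\sqrt n$. The score that attains the optimum is a recalibrated form of the approximate SHD score, combined with geometric noise.

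This study has several limitations. Theorems 1–3 hold at finite sample sizes, but Theorems 4–6 are asymptotic, and we have run no experiments. The window $w$ was chosen to simplify the proof and is too wide for cohorts of a few thousand trios, so Algorithm 3 would need tuning before use. The power guarantee excludes rare variants and nearly perfect linkage disequilibrium. Under linkage disequilibrium, it compares tests at their actual size and not at the nominal level. Exact finite-sample optimality is proved only for $L=1$.

It remains open whether a single scan can be valid under arbitrary dependence and also attain the constant at the nominal level. The corresponding constants for multi-allelic markers and for false discovery rate control are also unknown to us.
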